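# On the Limits of Partial Optimality by Roof Duality in Multi-label MRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

MQPBO finds part of an optimal labeling of a multi-label MRF by encoding the labels in bits and applying roof duality. We ask how much can be gained from better label orderings, probing and other encodings. We study the Potts model of strength $\lambda$ with $K$ labels and independent uniform unary costs, on a fixed toroidal grid of even side, as $K\to\infty$.

With the natural ordering, MQPBO breaks down at $\lambda\asymp K^{-2}$. With the best orderings, a single run has the sharp threshold $1/(2K)$. Probing, suitably scheduled, succeeds for $\lambda\ll K^{-1/2}$. Our main result is that this exponent is optimal. For $K^{-1/2}\ll\lambda\ll K^{-1/3}$, with high probability, no sequence of roof-duality computations and single-bit probes labels even one variable. This holds even if every step may choose a new node-wise binary encoding, without auxiliary variables. On the same instances the standard LP relaxation has a unique optimum, and it is integral.

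## 1. Introduction

Minimizing a pairwise energy is NP-hard, but the optimal labels of many variables can often be certified cheaply. For binary variables this is done by roof duality, computed by the QPBO algorithm (Hammer et al., 1984; Boros & Hammer, 2002). Probing strengthens it (Boros et al., 2006; Rother et al., 2007).

Kohli et al. (2008) carried both techniques over to ordered label sets, obtaining MQPBO and MQPBO-P. On random Potts energies they found that MQPBO-P labels more variables than the method of Kovtun (2003). They also suggested repeating the method under several orderings.

**Earlier Comparisons** The relaxation solved by MQPBO, called LP-2, is no tighter than the standard relaxation LP-1 (Kohli et al., 2008). Shekhovtsov (2014) showed that the conclusions of MQPBO, of Kovtun's method and of dead-end elimination (Desmet et al., 1992) all satisfy one persistency criterion based on LP-1. Swoboda et al. (2016) gave a scalable method based on LP-1, and noted that it is unknown how to choose the ordering for MQPBO. Gridchyn and Kolmogorov (2013) showed that Kovtun's method dominates a natural $k$-submodular relaxation of the Potts energy.

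These are inclusion results. They do not say where the methods stop working, or what probing and repeated re-encoding can achieve.

**Thresholds** We answer these questions for a version of the random Potts benchmark of Kohli et al. Our version has periodic boundary conditions and continuous costs in $[0,1]$. For a fixed grid, fixed $\delta\in(0,1)$ and $K\to\infty$, the following hold with high probability.

| Method | Labels every node if | Fails if |
|---|---|---|
| MQPBO, natural ordering | $\lambda\ll K^{-2}$ | $\lambda\gg K^{-2}$ |
| Kovtun's method | $\lambda\ll K^{-1}$ | $\lambda\gg K^{-1}$ |
| $r$ runs of MQPBO, best orderings | $\lambda\le(1-\delta)\frac r{2K}$ and $\lambda\ll\frac1{\sqrt K\log K}$ | $(1+\delta)\frac r{2K}\le\lambda\ll1$ |
| MQPBO-P | $\lambda\ll K^{-1/2}$ (explicit schedule) | $K^{-1/2}\ll\lambda\ll K^{-1/3}$ (any schedule) |

In the third row, failure means that a constant fraction of the nodes stays unlabeled. In the other rows no node is labeled. Thus the observed advantage over Kovtun's method holds asymptotically, and it comes from probing.

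**A Barrier for All Encodings** The last lower bound holds for every node-wise binary encoding without auxiliary variables. The encoding may change at each step and may be chosen with knowledge of the optimum. In this range of $\lambda$, the low-energy labelings correspond to perfect matchings of the grid. We show that a node-wise map preserving these matchings either fixes all of them or sends all of them to one. Roof duality cannot certify a map of the second kind. The argument also gives deterministic examples with 25 labels on arbitrarily large grids.

## 2. Energy Minimization

### 2.1. The Random Potts Model

Let $G=(\mathcal V,\mathcal E)$ be the $m\times m$ toroidal grid, with $m\ge6$ even. It is bipartite and 4-regular, and has $n=m^2$ nodes and $2n$ edges. Let $\mathcal L=\{1,\dots,K\}$ with $K\ge2$, and let $0<\lambda\le1$. The energy of a labeling $x$ is

$$E(x)=\sum_{s\in\mathcal V}\theta_s(x_s)+\lambda\sum_{st\in\mathcal E}[x_s\ne x_t],\qquad \theta_s(\ell)\in[0,1].$$

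In the *random model* the costs $\theta_s(\ell)$ are independent and uniform. "With high probability" (w.h.p.) refers to fixed $n$ and $K\to\infty$, and $a\ll b$ means $a/b\to0$.

Let $\beta_s$ be the cheapest label at $s$, and let $\gamma_s$ be the gap between the two smallest costs at $s$. For $0\le g\le 1$,

$$\Pr(\gamma_s>g)=(1-g)^K\ge1-gK. \tag{1}$$

LP-1 minimizes the expected cost over distributions $\mu_s$ on labels and $\mu_{st}$ on label pairs with consistent marginals.

### 2.2. Roof Duality

Let $f$ be a quadratic function of bits. Let $Q\ne\emptyset$ be the solution set of some clauses with at most two literals. Each clause forbids a product $uv$ of literals, where $u=v$ is allowed.

QPBO solves the LP relaxation of $\min_Q f$, in which forbidden products have relaxed value zero. It returns the optimal value $B$ and the integral part of a half-integral optimal solution $\nu$ (Hammer et al., 1984; Boros & Hammer, 2002). Let $A$ be the map that overwrites a bit vector with this partial assignment.

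A *posiform* is a nonnegative combination of products of at most two literals. The following is standard.

**Statement 1.** *We have $A(Q)\subseteq Q$. On $Q$, both $f-B$ and $f-f\circ A$ coincide with posiforms. If $P$ is either function and $z^1,z^2,z^3\in Q$, then their bitwise majority $z$ lies in $Q$ and*

$$0\le P(z)\le P(z^1)+P(z^2)+P(z^3). \tag{2}$$

*Proof.* By LP duality and complementary slackness, $f-B$ equals on $Q$ a posiform whose products all have $\nu(uv)=0$. If $\nu(u)$ is integral, then $\nu(uv)=\nu(u)\nu(v)$. So a product with $\nu(uv)=0$ is either untouched by $A$ or set to zero by it. Applied to the forbidden products, this gives $A(Q)\subseteq Q$. Applied to the posiform, it shows that $f-f\circ A$ is the sum of the terms that $A$ touches.

Two literals that are true at $z$ are both true at some $z^i$. This gives $z\in Q$ and (2). □

The statement remains valid if bits that are constant, equal or complementary on $Q$ are substituted out before QPBO is run. One extends $A$ to the substituted bits.

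### 2.3. LP-2 for Potts Energies

Suppose each node has an ordered set $L_s$ of remaining labels. MQPBO applies QPBO to the bits $[x_s\ge i]$ and returns an interval of $L_s$ at each node.

A *run* chooses the orderings, applies MQPBO, and deletes some or all of the labels outside the returned intervals. A node is *labeled* once it has a single label left.

A *box* $I$ consists of a nonempty interval $I_s=[a_s,b_s]$ of each $L_s$. For a label $\ell$ in an interval $J$, let $d_J(\ell)\in\{0,1,2\}$ count the elements of $J$ adjacent to $\ell$ in the ordering. Define

$$\sigma(J,J')=\frac14\sum_{\ell\in J\cap J'}\Big(d_J(\ell)\,d_{J'}(\ell)+\big(2-d_J(\ell)\big)\big(2-d_{J'}(\ell)\big)\Big).$$

**Lemma 1.** *For any orderings, the box returned by MQPBO minimizes*

$$R(I)=\sum_s\frac{\theta_s(a_s)+\theta_s(b_s)}2+\lambda\sum_{st}\big(1-\sigma(I_s,I_t)\big).$$

*Moreover,*

$$\max\{0,|J\cap J'|-2\}\le\sigma(J,J')\le|J\cap J'|. \tag{3}$$

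*Proof.* Monotone half-integral bit values correspond to boxes. The bits of $s$ equal to $\frac12$ are those separating consecutive elements of $I_s$.

Fix these values and optimize the pairwise LP variables. A term $\eta zz'$ with both bits equal to $\frac12$ contributes $\eta/4-|\eta|/4$. Every other term contributes its value at the given point.

The binary energy is affine in the bits of each node. So, apart from the corrections $-|\eta|/4$, we obtain the mean of $E$ when each node picks one of its two endpoints independently and uniformly. This gives the unary terms of $R$ and the second product in $\sigma$.

For consecutive labels $i,i'$ at $s$ and $j,j'$ at $t$, the coefficient is

$$\eta=\lambda\big([i=j']+[i'=j]-[i=j]-[i'=j']\big).$$

Brackets of opposite sign cannot both be nonzero. Hence $|\eta|=\lambda\,|\{i,i'\}\cap\{j,j'\}|$, and summing gives the first product in $\sigma$.

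Each common label contributes between 0 and 1 to $\sigma$. This proves the upper bound in (3), and also the lower bound when one interval is a singleton. Otherwise at most four labels contribute $\frac12$ and the rest contribute 1. □

LP-2 thus rewards neighbors by about $\lambda$ for every label that they both keep. It charges unary costs only at the endpoints.

## 3. Multi-label QPBO

### 3.1. The Natural Ordering

**Theorem 1.** *Let $K>40$. In the random model, let $\pi$ be the probability that MQPBO with the ordering $1<\dots<K$ returns a singleton at a given node. For every grid size,*

$$1-8\lambda K^2\le\pi\le4e^{-\lambda K^2/64}.$$

*Proof.* Suppose $\gamma_s>8\lambda K$ and $I_s\ne\{\beta_s\}$. Replacing $I_s$ by $\{\beta_s\}$ lowers the unary term by at least $\gamma_s/2$. It raises the pairwise terms by at most $4\lambda K$. So $I$ is not optimal, and (1) gives the lower bound.

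For the upper bound, fix a neighbor $t$ of $s$. Suppose each of $s,t$ has a label of cost at most $\lambda K/16$ among the first $\lceil K/4\rceil$ labels, and another among the last $\lceil K/4\rceil$. This fails with probability at most $4e^{-\lambda K^2/64}$.

Given a box with $|I_s|=1$, enlarge $I_s$ and $I_t$ just enough to contain these labels. The unary terms rise by at most $\lambda K/8$. By (3), $\sigma$ rises by at least $K/2-3$ on $st$, and falls by at most 2 on each of six other edges. Thus $R$ changes by at most $\lambda(15-3K/8)<0$, so the box was not optimal. □

For comparison, Kovtun's method minimizes, for each label $\alpha$,

$$g_\alpha(U)=\sum_{s\in U}\Big(\theta_s(\alpha)-\min_{\ell\ne\alpha}\theta_s(\ell)\Big)+\lambda|\partial U|,\qquad U\subseteq\mathcal V,$$

where $\partial U$ is the set of edges leaving $U$. It assigns $\alpha$ to the nodes of a minimizer (see Gridchyn & Kolmogorov, 2013).

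**Statement 2.** *In the random model, Kovtun's method labels a given node with probability at least $1-4\lambda K$. If $\lambda K\to\infty$, then w.h.p. it labels no node.*

*Proof.* If $\gamma_s>4\lambda$, every minimizer of $g_{\beta_s}$ contains $s$. Now apply (1).

If $\lambda K\to\infty$, then w.h.p. $\sum_s\gamma_s<\lambda$. In that case $g_\alpha(U)>0$ for all $\alpha$ and all $U\ne\emptyset,\mathcal V$. Also, w.h.p. the second smallest costs of the nodes sum to at most $K^{-2/3}$. Then $g_\alpha(\mathcal V)\le0$ requires $\alpha$ to cost at most $K^{-2/3}$ at two given nodes. Such a label exists with probability at most $K^{-1/3}$. □

### 3.2. Optimal Orderings

We now let the orderings depend on the node, the costs and all earlier runs.

**Theorem 2.**

*(a) For any costs in $[0,1]$ and any orderings, the fraction of nodes labeled after $r$ runs is at most*

$$\frac{r(1+4\lambda)}{2\lambda(K-1)}.$$

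*(b) Fix $\delta\in(0,1)$. Suppose $2\lambda K\le(1-\delta)r$ and $\lambda\sqrt K\log K\to0$. In the random model, there are $r$ runs, with orderings obtained by sorting the costs, that w.h.p. label every node.*

*Proof of (a).* Let $\Phi=\sum_{st}|L_s\cap L_t|$. A run returns a box $I$ with $R(I)\le R(L)$, where $L$ is the box of all remaining labels. The unary part of $R$ lies in $[0,n]$, so

$$\sum_{st}\big(\sigma(L_s,L_t)-\sigma(I_s,I_t)\big)\le n/\lambda.$$

By (3), the run lowers $\Phi$ by at most $n/\lambda+4n$. If $N$ nodes are labeled, at least $2N$ edges touch them. Each of these edges has lost at least $K-1$ common labels. Hence $2N(K-1)\le rn(1/\lambda+4)$. □

*Proof of (b).* We may take $r=\lceil2\lambda K/(1-\delta)\rceil$. Split $\mathcal L$ into $r$ fixed groups of size at most $k=\lceil K/r\rceil$. Then

$$2\lambda k\le1-\delta+o(1),\qquad 1/k=O(\lambda+1/K).$$

We can therefore choose $\tau$ with $\tau^2K\to0$ and $\tau k/\log K\to\infty$. Call a label *low* at $s$ if it costs at most $\tau$ there. The following hold w.h.p.

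1. The two cheapest labels at each node cost at most $(\log K)/K=o(\tau)$.
2. No label is low at both ends of an edge.
3. Uniformly over groups, adjacent nodes $s,t$ and $h\in[\tau,1]$, at most $(1+o(1))hk$ labels of the group cost at most $h$ at $s$. Only $o(hk)$ of these are low at $t$.

The first is immediate, and the second fails with probability at most $2nK\tau^2$. For the third, take $\varepsilon\to0$ with $\varepsilon\ge2\tau$ and $\varepsilon^2\tau k/\log K\to\infty$. For fixed $h$, Chernoff's bound shows that the two counts exceed $(1+\varepsilon)hk$ and $\varepsilon hk$ with probability $K^{-\omega(1)}$. Take a union bound over groups, nodes and a geometric sequence of values $h$ with ratio $1+\varepsilon$.

*The orderings.* In run $j$, the *outer* labels at $s$ are the labels of group $j$ that are not low at $s$. The other remaining labels form an inner block, with the two cheapest at its ends. Append the outer labels in order of increasing cost, alternately on the left and on the right. We show that the returned box contains no outer label. In every run but the last, we delete exactly the outer labels.

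*Outer labels are excluded.* Consider a box $I$, and let $T_s$ be the set of outer labels in $I_s$. Let $h_s$ be the part of $(\theta_s(a_s)+\theta_s(b_s))/2$ contributed by outer endpoints. If $T_s\ne\emptyset$, then $h_s>\tau/2$.

Each label of $T_s$ lies on the same side as an outer endpoint that costs at least as much. The labels were dealt to the two sides alternately, so property 3 gives

$$|T_s|\le(1+o(1))kh_s.$$

It also shows that only $o(kh_s)$ labels of $T_s$ are low at a given neighbor.

Form $I'$ by moving every outer endpoint to the nearer end of the inner block. By property 1, the unary term at $s$ falls by $(1-o(1))h_s$. A label of $T_s\cap I_t$ either belongs to $T_t$ or is low at $t$. So on an edge with $h_s+h_t>0$, (3) gives

$$\begin{aligned}\sigma(I_s,I_t)-\sigma(I'_s,I'_t)&\le\min\{|T_s|,|T_t|\}+o\big(k(h_s+h_t)\big)+2\\&\le(1+o(1))\,k\,\frac{h_s+h_t}2.\end{aligned}$$

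The other edges are unchanged. Since $G$ is 4-regular,

$$R(I')-R(I)\le\big(2\lambda k-1+o(1)\big)\sum_sh_s.$$

This is negative unless $I$ contains no outer label.

In the last run the inner labels are exactly the low ones. By property 2, $\sigma$ vanishes on boxes of inner labels. The returned box is therefore $(\{\beta_s\})_s$. □

In particular, a single run with the best orderings has the sharp threshold $\lambda=1/(2K)$.

## 4. Probing

A probe assumes a literal $u$ and runs QPBO. Each conclusion $v$ gives a clause $u\Rightarrow v$. MQPBO-P uses these clauses to fix bits, contract bits and add constraints. We show that conclusions about the probed node alone already improve the exponent from 2 to $\frac12$.

**Lemma 2.** *Suppose the only constraints recorded so far are label deletions. Let $i,j$ be consecutive in $L_s$, with $\theta_s(i)>\theta_s(j)+8\lambda$. Then one probe deletes $i$.*

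*Proof.* Say $i<j$, and probe $x_s\ge i$. This makes $i$ the first label at $s$. Given a box with $i\in I_s$, replace each endpoint equal to $i$ by $j$. The unary term falls by more than $4\lambda$.

On each edge at $s$, $\sigma$ falls by at most 1. This is clear if $I_s=\{i\}$. Otherwise only the contributions of $i$ and $j$ change, each by at most $\frac12$. So the box was not optimal.

We obtain $x_s\ge i\Rightarrow x_s\ge j$. Contracting the two bits, or fixing one if $i$ was already first, gives the binarization with $i$ deleted. □

This is a form of dead-end elimination (Desmet et al., 1992), restricted to adjacent labels.

**Theorem 3.** *Consider the random model with the natural ordering. There is a schedule of fewer than $K$ probes per node, recording only label deletions and followed by one run, that leaves a given node unlabeled with probability at most*

$$4K(32\lambda+1/K)^2.$$

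*This holds for every grid size.*

*Proof.* At each node, sweep outward from $\beta_s$ in both directions. Delete a label by Lemma 2 if its cost exceeds that of the last kept label by more than $8\lambda$. Otherwise keep it. The surviving sets at different nodes are independent.

Condition on $\beta_s$ and its cost $\xi$. Rescale $[\xi,1]$ to $[0,1]$, so that the other costs are independent and uniform. Put $c=8\lambda/(1-\xi)$.

Let $v$ be the rescaled cost of the last kept label, initially 0. The next label is kept with probability at most $v+c$. The new value $v'$ satisfies

$$\mathbb E[v'\mid v]\le v+\int_0^{v+c}(y-v)\,dy=v+\frac{c^2-v^2}2.$$

The right side is concave and increasing on $[0,1]$, and equals $c$ at $v=c$. If $c\le1$, Jensen's inequality and induction give $\mathbb Ev\le c$ throughout. So each label other than $\beta_s$ is kept with probability at most $2c$. This bound is trivial if $c>1$.

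Since $\mathbb E[1/(1-\xi)]=K/(K-1)\le2$, a given label survives with probability at most $32\lambda+1/K$. The stated quantity therefore bounds the probability that $s$ shares a surviving label with a neighbor. If it shares none, $\sigma$ vanishes on its edges and the final run returns $\{\beta_s\}$. □

## 5. A Barrier for Enhanced Algorithms

### 5.1. Roof-duality Procedures

A *roof-duality procedure* maintains a set $F$ of candidate labelings, initially $\mathcal L^{\mathcal V}$. It performs any number of steps of the following form.

1. **Encode.** At each node, choose an injective code from a set of labels, including all those still used there by $F$, into bit strings of any length. Different nodes use different bits, and there are no other bits. Write $\kappa(x)$ for the code of a labeling.
2. **Binarize.** Choose a set $Q\supseteq\kappa(F)$ defined by clauses with at most two literals. Choose a quadratic $f$ with $f(\kappa(x))=E(x)$ at the codes in $Q$, and $f\ge\max E$ on the rest of $Q$.
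3. **Probe.** Let $Q'$ be either $Q$ or the part of $Q$ on which one chosen literal holds. If $Q'\ne\emptyset$, run QPBO for $f$ on $Q'$, after any substitutions valid on $Q'$.
4. **Prune.** Remove from $F$ any labelings whose codes lie in $Q'$ and are changed by $A$. If $B>\min E$, all labelings with codes in $Q'$ may be removed.

The choices may depend on the instance in any way. The definition covers MQPBO and MQPBO-P with fixing, contraction and added implications, under arbitrary changes of ordering. It also covers order-independent reductions, such as one indicator bit per label with penalties on invalid strings. A node is labeled when all members of $F$ agree on it.

Call a label *affordable* at a node if it costs at most $2n\lambda$ there. We use two conditions.

- **(C1)** For every edge $e=st$, the minimum $w_e=\min_\ell\big(\theta_s(\ell)+\theta_t(\ell)\big)$ is at most $\lambda/(4n)$, and a unique label $\ell_e$ attains it.
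- **(C2)** No label is affordable at a node and at two of its neighbors.

For a perfect matching $M$, let $M(s)$ be its edge at $s$. Define the labeling $x^M$ by $x^M_s=\ell_{M(s)}$.

**Theorem 4.** *Under (C1) and (C2), no roof-duality procedure removes any labeling $x^M$. In particular, every node keeps at least four labels.*

The proof occupies the next two subsections.

### 5.2. Perfect Matchings

Put $E_0=3n\lambda/2$ and $w(M)=\sum_{e\in M}w_e$. Call a labeling $x$ *tight* if $E(x)<E_0+\lambda$.

A tight labeling uses only affordable labels. By (C2), its monochromatic edges form a matching $M$. This matching is perfect, since otherwise the pairwise terms alone would total at least $E_0+\lambda$. Hence, for tight $x$,

$$E(x)=E_0+\sum_s\theta_s(x_s)\ge E_0+w(M),\quad\text{with equality only if }x=x^M. \tag{4}$$

The partner of $s$ in $M$ is the only neighbor at which $x_s$ is affordable. So **the label of a node determines its partner**.

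Each $x^M$ is tight, with $E(x^M)=E_0+w(M)\le E_0+\lambda/8$. Constant labelings are not tight, so $\max E\ge E_0+\lambda$. In any step, therefore, every $z\in Q$ with $f(z)<E_0+\lambda$ encodes a tight labeling.

A connected graph with a perfect matching and at least $2k+2$ nodes is *$k$-extendable* if any $k$ disjoint edges lie in a perfect matching. Győri and Plummer (1992) proved that the Cartesian product of a $k$-extendable and an $l$-extendable graph is $(k+l+1)$-extendable. Even cycles are 1-extendable, so $G$ is 3-extendable.

Fix an edge $e_0=pq$. Let $\mathcal M$ be the set of perfect matchings containing $e_0$, and let $G'=G-p-q$. The graph $G'$ is connected and has minimum degree at least 3. Any edge of $G'$, and any two disjoint edges of $G'$, lie in a member of $\mathcal M$. Since $G$ has no triangles, we obtain:

> **(X)** If $st$ is an edge of $G'$, and $e,g\ne st$ are edges of $G'$ at $s$ and $t$ respectively, then some $M\in\mathcal M$ contains both $e$ and $g$.

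**Lemma 3.** *For each node $s$, let $\varphi_s$ map $\{M(s):M\in\mathcal M\}$ to edges of $G$ at $s$. Suppose that for all $M\in\mathcal M$ and all adjacent $s,t$,*

$$\varphi_s(M(s))=st\ \Longrightarrow\ \varphi_t(M(t))=st. \tag{5}$$

*Then either every $\varphi_s$ is the identity, or every $\varphi_s$ is constant.*

*Proof.* We first show that, for $s\in G'$, a map $\varphi_s$ that is not the identity is constant. Suppose $\varphi_s(e)=st\ne e$.

If $t\in\{p,q\}$, then (5) gives $\varphi_t(e_0)=st$. Applying (5) from $t$ shows that $\varphi_s$ is constant with value $st$.

If $t\in G'$, then (X) and (5) give $\varphi_t(g)=st$ for all $g\ne st$. The same argument from $t$ gives $\varphi_s(e')=st$ for all $e'\ne st$. Suppose that $\varphi_s(st)=st'\ne st$. The reasoning so far, applied to this value, gives $\varphi_s(e')=st'$ for all $e'\ne st'$. This is a contradiction, because $s$ has an edge in $G'$ other than $st$ and $st'$. So $\varphi_s$ is constant.

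Next let $\varphi_s$ be constant with value $st$, where $s\in G'$. By (5), $\varphi_t$ is constant. For any other neighbor $v$ of $s$ in $G'$, (5) rules out $\varphi_v(sv)=sv$. So $\varphi_v$ is constant too. By connectivity all maps on $G'$ are constant. The maps $\varphi_p,\varphi_q$ have one-point domains.

The remaining case is that all maps on $G'$ are the identity. Then (5) forces $\varphi_p(e_0)=\varphi_q(e_0)=e_0$. □

### 5.3. Proof of Theorem 4

Assume that $F$ contains every $x^M$, and consider one step. If no code $z^M=\kappa(x^M)$ lies in $Q'$, none of these labelings is removed.

Otherwise take any $M_0$ with $z^{M_0}\in Q'$. Let $p$ be the node owning the probed bit, or any node if there is no probe. Put $e_0=M_0(p)$ and define $\mathcal M$ and $G'$ as above. All $x^M$ with $M\in\mathcal M$ agree at $p$, so their codes lie in $Q'$. We show that the step removes none of them.

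**Step 1: some majority has high energy.** We claim that there are $M_1,M_2,M_3\in\mathcal M$ such that

$$z=\operatorname{maj}(z^{M_1},z^{M_2},z^{M_3})\quad\text{satisfies}\quad f(z)\ge E_0+\lambda. \tag{6}$$

Fix $s\in G'$ and three edges $e_1,e_2,e_3$ of $G'$ at $s$. Consider all choices with $e_i\in M_i$. The majority always lies in $Q'$, and its bits at $s$ do not depend on the choice.

Suppose (6) always fails. Then the majority always encodes a tight labeling. This labeling has the same label $\alpha$ at $s$ for every choice, and hence the same partner $t$ of $s$.

Choose an edge $g\ne st$ at $t$: take $g=e_0$ if $t\in\{p,q\}$, and an edge of $G'$ otherwise. At least two of the $e_i$ differ from $st$. The corresponding $M_i$ can be chosen to contain $g$, by (X) or because $g=e_0$.

For this choice the majority has label $\ell_g$ at $t$, so $\alpha=\ell_g$. This label is affordable at $t$, at $s$ and at the other end of $g$. That contradicts (C2) and proves the claim. Fix $M_1,M_2,M_3$ and $z$ as in (6).

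**Step 2: the lower bound removes nothing.** Applying (2) to $f-B$ gives

$$E_0+\lambda-B\le3(E_0+\lambda/8-B).$$

Hence $B\le E_0-5\lambda/16<\min E$.

**Step 3: $A$ acts on matchings.** Put $P=f-f\circ A$. For $M\in\mathcal M$ we have $f(Az^M)\le f(z^M)\le E_0+\lambda/8$. So $Az^M$ encodes a tight labeling $\hat x^M$. By (4), its total unary cost is at most $\lambda/8$, and

$$P(z^M)\le\lambda/8. \tag{7}$$

Since $A$ acts bit by bit, $\hat x^M_s$ depends only on $M(s)$. The label determines the partner, so the monochromatic edge of $\hat x^M$ at $s$ has the form $\varphi_s(M(s))$. These maps satisfy (5), and Lemma 3 applies.

**Step 4: the maps are not all constant.** Suppose they are. Then all $\hat x^M$ have the same monochromatic matching $\hat M$.

For $st\in\hat M$, the common label of $s$ and $t$ takes at most two values as $M$ ranges over $\mathcal M$. If $s$ or $t$ lies in $\{p,q\}$, it takes only one. Otherwise it takes one value when $st\in M$. When $st\notin M$, it is a function of $M(s)$ alone and also a function of $M(t)$ alone. By (X) every such pair $(M(s),M(t))$ occurs, so these matchings all give one value.

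Consequently, on each edge of $\hat M$, two of $\hat x^{M_1},\hat x^{M_2},\hat x^{M_3}$ coincide. Now

$$Az=\operatorname{maj}(Az^{M_1},Az^{M_2},Az^{M_3}).$$

So $Az$ encodes a labeling that agrees with one of the $\hat x^{M_i}$ on each edge of $\hat M$. All these edges are monochromatic, and the total unary cost is at most $3\lambda/8$. Thus $f(Az)\le E_0+3\lambda/8$. By (2) and (7),

$$f(z)=f(Az)+P(z)\le E_0+3\lambda/4,$$

which contradicts (6).

**Step 5: conclusion.** Every $\varphi_s$ is the identity. So $\hat x^M$ has monochromatic matching $M$ and energy at most $E(x^M)$. By (4), $\hat x^M=x^M$. In particular $A$ fixes $z^{M_0}$, and $x^{M_0}$ is not removed. Induction over the steps proves the first claim.

Every edge lies in a perfect matching. By (C2), the four edges at a node have distinct labels $\ell_e$. Hence every node keeps four labels. □

Closure of two-literal clauses under majority is classical (Schaefer, 1978). Hirai and Iwamasa (2016) use a majority operation to characterize the functions that have a $k$-submodular relaxation. Here majority excludes only the constant maps. Lemma 3 is what rules out gradual progress over many steps.

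### 5.4. Comparing with LP-1

**Statement 3.** *Under (C1) and (C2), LP-1 is tight. If a unique perfect matching $M$ minimizes $w$, then $x^M$ is the only optimal solution of LP-1.*

*Proof.* An optimal $\mu$ puts no mass on an unaffordable label. Moving such mass to a label $\ell_e$ at the same node would save more than $4\lambda$ per unit in unary cost, and add at most $4\lambda$ in pairwise cost.

Put $y_e=\sum_\ell\mu_e(\ell,\ell)$. By (C2), for each node $s$ and label $\ell$, at most one edge $e$ at $s$ has $\mu_e(\ell,\ell)>0$. Therefore $\sum_{e\ni s}y_e\le1$, and the objective is at least

$$2n\lambda+\sum_e(w_e-\lambda)y_e.$$

The fractional matching polytope of a bipartite graph is integral. At a non-perfect matching the expression is at least $E_0+\lambda$. At a perfect matching $M$ it equals $E(x^M)$. This proves tightness.

If the best $M$ is unique, $y$ must be its indicator vector. Optimality then forces $\mu_e(\ell_e,\ell_e)=1$ for all $e\in M$. □

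**Corollary 1.** *In the random model, with probability at least*

$$1-2n\,e^{-\lambda^2K/(32n^2)}-48n^4\lambda^3K,$$

*LP-1 has a unique optimum, this optimum is integral, and no roof-duality procedure labels any node. For fixed $n$ the probability tends to 1 when $K^{-1/2}\ll\lambda\ll K^{-1/3}$.*

*Proof.* A label has $\theta_s(\ell)+\theta_t(\ell)\le\lambda/(4n)$ with probability $\lambda^2/(32n^2)$. This gives the first error term. There are $6n$ choices of a node and two neighbors, so (C2) fails with probability at most $6nK(2n\lambda)^3$. The uniqueness conditions hold almost surely. Apply Theorem 4 and Statement 3. □

On these instances the method of Swoboda et al. (2016), run with an exact LP solver, labels every node. The separation does not need a large label set.

**Corollary 2.** *For every even $m\ge6$, there is a Potts energy with 25 labels on the $m\times m$ toroidal grid with the following properties. LP-1 has a unique optimum, this optimum is integral, and no roof-duality procedure labels any node.*

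*Proof.* Color the edges so that two edges differ in color whenever they share a node or are joined by an edge. Each edge conflicts with at most 24 others, so 25 colors suffice. These colors are the labels.

Take $\lambda=1/(3n)$, and choose numbers $w_e\in(0,\lambda/(4n)]$ with distinct subset sums. Give the color of $e$ the cost $w_e/2$ at both ends of $e$. Set all other costs to 1. Then (C1) and (C2) hold, and the best perfect matching is unique. □

## 6. Conclusions

On the random Potts benchmark, optimal orderings move the threshold of one MQPBO run from order $K^{-2}$ to $1/(2K)$. Probing moves it to order $K^{-1/2}$. No further use of orderings, node-wise encodings or single-bit probes improves this exponent, although LP-1 is exact just beyond it.

These conclusions are asymptotic in $K$ and do not predict the measurements of Kohli et al. for $K\le7$. Theorems 1, 2(a) and 3 are uniform in the grid size, while the probability bound in Corollary 1 is not. We make no claim about probing once $\lambda$ reaches order $K^{-1/3}$. The barrier also does not cover grids with a boundary, nested probes or reductions with auxiliary variables.
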